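\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal swap regret for all decision makers\\
in multiclass prediction with expert advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster issues probabilities for $K$ outcomes. Decision makers with unknown bounded payoffs and arbitrarily many actions respond optimally to them. We show that the swap regret of all of them can be kept below $T^{K/(K+2)+o(1)}$ over $T$ rounds, even if they may also swap to the advice of experts. The exponent is optimal as soon as there is one expert. For $K\ge3$ the bound is new even without experts. The main tool is a maximal inequality for martingales of convex functions.
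\end{abstract}

\section{Introduction}

Several criteria judge forecasts by their value to the agents who act on them. Among them are calibration \cite{FV}, U-calibration \cite{KLST}, omniprediction \cite{GKRSW} and its swap version \cite{GKR}, and swap regret for all downstream agents \cite{RS,HW}. The last criterion asks that no agent who trusts the forecasts could have gained much by responding to them differently.

This paper studies that criterion for a fixed number $K$ of outcomes, with no restriction on the number of the agents' actions. We look for the smallest $\beta$ for which a forecaster can ensure
\begin{equation}\label{eq:goal}
  R_T\le T^{\beta+o(1)}.
\end{equation}
Here $R_T$ is the largest gain, over all agents with payoffs in $[0,1]$, from revising in hindsight the response to each forecast. The new response may be to take another action or to follow one of $N$ experts (\S\ref{sec:df} gives the definition). For $N=0$ this is the calibration decision loss of Hu and Wu \cite{HW}.

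For $K=2$ and $N=0$ the answer is $\beta=1/2$ \cite{HW}. For more outcomes, Roth and Shi \cite{RS} and Rivkin et al.\ \cite{Riv} obtain bounds that grow with the number $k$ of actions. The latter prove $\tilde O(K\sqrt{kT})$ and ask whether the dependence on $k$ can be improved in low dimensions. The standard bound free of $k$ comes from calibration and has $\beta=K/(K+1)$. Hu, Tian, and Yang \cite{HTY} obtain the same exponent for competing with experts simultaneously for all generalized linear losses. Even for a single agent known in advance, the best published exponent we know is $(K+1)/(K+3)$, due to Fishelson et al.\ \cite{FKOLST}. (The methods of \cite{Peng,FGMS} are designed for large $K$ and do not give $\beta<1$.)

Theorem~\ref{thm:upper} shows that \eqref{eq:goal} holds with
\[
  \beta=\frac{K}{K+2}
\]
for all fixed $K\ge2$ and $N\ge0$. Theorem~\ref{thm:lower} shows that no smaller exponent is possible when $N\ge1$, even for one known agent. This determines the minimax exponent in the presence of expert advice. For $N=0$ we prove only the upper bound. Our strategy is not computationally efficient, and we do not track how the constants depend on $K$.

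The strategy has two parts. The first, in \S\ref{sec:df}, uses defensive forecasting to produce provisional forecasts that behave like the true probabilities. The second rounds them, since every distinct forecast gives the agents one more chance to profit from noise. A good way of rounding depends on the agent, who is unknown. If we put a prior on the agents, the posterior mean of the agent's value function is a martingale of convex functions. After some preparation in \S\ref{sec:convex}, we show in \S\ref{sec:mart} that following such a martingale requires hardly more rounding points than a fixed convex function can require. In \S\ref{sec:round} this is turned into a deterministic rounding rule, and \S\ref{sec:main} combines the two parts. The lower bound is in the appendix.

\section{Defensive forecasting}\label{sec:df}

Put $d:=K-1$. We identify the affine hull of the probability simplex $\PP$ isometrically with $\R^d$, the centroid being the origin. Then $\PP$ lies in the closed unit ball $B$, and the \emph{outcomes} are its vertices. An \emph{action} is an affine function $a$ on $\R^d$ with values in $[0,1]$ on $\PP$. Its payoff on outcome $y$ is $a(y)$, and $|\nabla a|\le\sqrt K/2$. Positive constants $c,C$, and the constants implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on the dimension.

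\bigskip
\noindent\textsc{Forecasting with expert advice}\nopagebreak

\smallskip
\noindent FOR $t=1,\dots,T$:\\
\hspace*{6mm}Expert $j$ recommends an action $g_t^j$, $j=1,\dots,N$.\\
\hspace*{6mm}Forecaster chooses a probability distribution on $\PP$.\\
\hspace*{6mm}Reality chooses an outcome $y_t$.\\
\hspace*{6mm}The forecast $p_t$ is drawn from Forecaster's distribution.\\
END FOR.

\bigskip
\noindent Every move may depend on all earlier ones. An \emph{agent} is a non-empty compact set $\mathcal A$ of actions together with a choice of best responses $a_p\in\arg\max_{a\in\mathcal A}a(p)$, $p\in\PP$. An agent who follows a recommendation $g$ is paid according to
\[
  \hat g:=g-\max_{x\in\PP}\bigl(g(x)-a_x(x)\bigr).
\]
This is the highest vertical shift of $g$ that at no forecast promises more than the agent's own best action. If $g\in\mathcal A$, then $\hat g\ge g$. (The function $-\hat g(y)$ is a generalized linear loss of the score vector $g$, as in \cite{HTY}.) The regret is
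\begin{equation}\label{eq:regret}
  R_T:=\sup_{\text{agents}}\ \sum_{p}\ \sup_{(g_t)}\ \sum_{t:p_t=p}\bigl(\hat g_t(y_t)-a_p(y_t)\bigr),
\end{equation}
where $(g_t)$ ranges over the $N$ experts' sequences and all constant sequences of actions. Clearly $R_T\le T$, and $R_T$ bounds the swap regret of every agent.

Fix $\epsilon\in[1/T,\epsilon_0]$, where $\epsilon_0$ is a small constant. Fix a set $G\subseteq\PP$ of $O(\epsilon^{-d})$ points that is $O(\epsilon)$-dense in $\PP$ and whose points have all barycentric coordinates at least $\epsilon$. A \emph{rounding rule} maps each sequence $q_1,\dots,q_t\in G$ to a point $p_t$ of a fixed subset of $\PP$ of size $T^{O(1)}$. Forecaster will draw $q_t\in G$ and issue the corresponding $p_t$. Let $T\ge3$, $\delta\in(0,1)$, and
\[
  \ell:=\ln\frac{(N+1)T}{\delta},\qquad n_p:=\#\{t:p_t=p\}.
\]
We add a dummy expert $g_t^0:=0$.

The following lemma uses the Hoeffding supermartingale with which Vovk \cite{Vovk} competes with experts whose advice depends on the forecast. The minimax step is the randomized form of defensive forecasting \cite{VS}. Mixing such supermartingales over several losses and learning rates goes back to \cite{CV}.

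\begin{lemma}\label{lem:df}
For any rounding rule, Forecaster can ensure that the following holds with probability at least $1-\delta$. For all $p$, all $j\in\{0,\dots,N\}$, all $b\in\sqrt K B$, and all powers of two $\eta\in[\epsilon/(8K),1]$,
\begin{equation}\label{eq:df}
  \sum_{t:p_t=p}\Bigl(\ip{w_t}{y_t-q_t}-\frac\eta2|w_t|^2\Bigr)
  \le C\Bigl(\frac\ell\eta+\epsilon n_p\Bigr),
  \qquad w_t:=\nabla g_t^j-b.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $b$ in an $\epsilon$-net. This leaves $I\le(N+1)T^{O(1)}$ tuples $(p,j,b,\eta)$. Let $S_t$ be the average over them of
\[
  \exp\sum_{s\le t:\,p_s=p}\Bigl(\eta\ip{w_s}{y_s-q_s}-\frac{\eta^2}2|w_s|^2-C'\eta\epsilon\Bigr).
\]
Given the past and the current advice, $S_t$ is a function of $(q_t,y_t)$. For any distribution of $y_t$, take $q_t\in G$ within $O(\epsilon)$ of its mean. Hoeffding's lemma gives $\E S_t\le S_{t-1}$ if the constant $C'$ is large enough. By the minimax theorem, some distribution of $q_t$ gives $\E S_t\le S_{t-1}$ for every $y_t$, and Forecaster uses it. Then $\E S_T\le1$. With probability at least $1-\delta$, therefore, each exponent is at most $\ln(I/\delta)\lesssim\ell$.
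\end{proof}

\section{Second differences of convex functions}\label{sec:convex}

In this section and the next, $d\ge1$ is arbitrary. We write $|M|$ for the volume of a set in the space or subspace under consideration. The notation $M\approx_C M'$ means $M\subseteq CM'$ and $M'\subseteq CM$.

We use John's theorem freely. A symmetric convex body $M$ satisfies $\EE\subseteq M\subseteq\sqrt d\,\EE$ for its John ellipsoid $\EE$. A general convex body satisfies the same with factor $d$ about the centre of the ellipsoid. In particular, $|M||M^\circ|\asymp1$ for symmetric $M$, where $M^\circ$ is the polar. If $M$ is symmetric and $\pi$ is the orthogonal projection along a subspace $V$, then
\begin{equation}\label{eq:fibre}
  |M|\ge2^{-d}\,|\pi M|\,|M\cap V|,
\end{equation}
since the fibre over each point of $\frac12\pi M$ contains a translate of $\frac12(M\cap V)$.

For convex $f:\R^d\to\R$ and $h>0$, put
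\begin{gather*}
  \Delta_f(x,v):=f(x+v)+f(x-v)-2f(x),\\
  M_f(x,h):=\{v:\Delta_f(x,v)\le h\},\qquad
  m_f(x,h):=\frac{h^d}{|M_f(x,h)|^2}.
\end{gather*}
The sets $M_f$ are the Macbeath regions of $f$ (cf.\ \cite{BL}). For quadratic $f$, the quantity $m_f$ is a constant times the Hessian determinant. The difference $\Delta_f(x,v)$ is linear in $f$ and vanishes for affine $f$. It is even and convex in $v$, and so $M_f(x,\lambda h)\subseteq\lambda M_f(x,h)$ for $\lambda\ge1$.

Call $f$ \emph{normalized} if $\Delta_f(0,v)\le1$ for $|v|\le5$. After subtracting a supporting affine function at $0$, we then have $0\le f\le1$ on $5B$. Hence
\begin{equation}\label{eq:inner}
  M_f(x,h)\supseteq\tfrac h2B\qquad(x\in2B,\ h\le2).
\end{equation}
Call $f$ \emph{regular} if, in addition, $\Delta_f(x,v)\ge|v|^2/50$ for all $x,v$. Then $M_f(x,h)\subseteq B$ for $h\le1/50$.

\begin{lemma}\label{lem:move}
For all $x,v,w$,
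\begin{equation}\label{eq:move}
  \Delta_f(x+w,v)\le\tfrac12\Delta_f(x,2v)+\Delta_f(x,2w).
\end{equation}
If $w\in\frac16M_f(x,h)$, then $M_f(x+w,h)\approx_3M_f(x,h)$.
\end{lemma}

\begin{proof}
We may assume $f\ge0=f(x)$. Adding the two inequalities $f(x+w\pm v)\le\frac12f(x+2w)+\frac12f(x\pm2v)$ gives \eqref{eq:move}. It follows that $M_f(x+w,h)\supseteq\frac13M_f(x,h)$ whenever $w\in\frac12M_f(x,h)$. If $w\in\frac16M_f(x,h)$, this gives $-w\in\frac12M_f(x+w,h)$, and we can exchange the two points.
\end{proof}

The next lemma is a functional form of a known bound on the number of Macbeath regions of a given volume. The use of polarity for this purpose is as in \cite{AAFM}.

\begin{lemma}\label{lem:static}
If $f$ is normalized and $0<h\le2$, then
\[
  \int_Bm_f(x,h)\,dx\lesssim1,\qquad
  \int_B\sup_{h\le h'\le2}m_f(x,h')\,dx\lesssim\ln\frac4h.
\]
\end{lemma}

\begin{proof}
The second bound follows from the first, as $m_f(x,h')\le2^dm_f(x,h)$ for $h\le h'\le2h$. Assume $0\le f\le1$ on $5B$. For $x\in B$ let
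\[
  U(x):=\{u:f(z)\ge f(x)+\ip u{z-x}-h\text{ for all }z\}\subseteq3B,
\]
and let $D(x):=U(x)-U(x)$. The support function of $U(x)$ at $v$ is $\inf_{s>0}(f(x+sv)-f(x)+h)/s$ (\cite{Rock}, \S23).

We claim that $\Delta_f(x,v)>2h$ implies $\max_{u\in D(x)}\ip uv\ge h$. To see this, subtract a supporting function at $x$, so that $f\ge0=f(x)$ and $0\in U(x)$. Choose the sign of $v$ so that $f(x+v)>h$. The ratio above is then at least $h$, both for $s\le1$ and for $s\ge1$.

Thus the interior of $hD(x)^\circ$ lies in $2M_f(x,h)$. This gives $m_f(x,h)\lesssim|U(x)|^2/h^d$, both sides being zero if $|U(x)|=0$.

Let $U'(x):=\{u:u+D(x)/(4d)\subseteq U(x)\}$. By John's theorem, $|U'(x)|\gtrsim|U(x)|$. Put $X_u:=\{x\in B:u\in U'(x),\ |U(x)|>0\}$. If $x,x'\in X_u$ and $u'\in U(x)$, then $\ip{u'-u}{x'-x}\le2h$, because $u\in U(x')$. Hence $X_u-x\subseteq8dh\,D(x)^\circ$, and so $|U(x)|\,|X_u|\lesssim h^d$ for every $x\in X_u$. Therefore
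\[
  \int_B|U(x)|^2\,dx\lesssim\int_{3B}\int_{X_u}|U(x)|\,dx\,du\lesssim h^d.\qedhere
\]
\end{proof}

\section{Martingales of convex functions}\label{sec:mart}

We now consider martingales $\Phi_0,\dots,\Phi_n$ whose values are convex functions on $\R^d$. The probability space is finite, and the filtration is $(\FF_t)$. For $h\le1$ define
\[
  \Sigma_d(h):=\sup\ \E\int_B\max_tm_{\Phi_t}(x,h)\,dx,
\]
the supremum being over all martingales of normalized functions, of any length. By \eqref{eq:inner}, $\Sigma_d(h)\lesssim h^{-d}$. We first relate $\Sigma_d$ to an on-line covering problem.

Let the $\Phi_t$ be regular and $h\le1/50$. A \emph{cell of height $h$}, opened at time $s$ at a point $p\in B$, is the pair $(p,Q)$ with $Q:=M_{\Phi_s}(p,h)$. It \emph{serves} $x$ at time $t\ge s$ if
\[
  M_{\Phi_t}(p,h)\approx_{C_0}Q\quad\text{and}\quad x\in p+\theta Q,
  \qquad\text{where }\theta:=\frac1{24d^2C_0}.
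\]
The large constant $C_0$ is chosen in the next proof. By Lemma~\ref{lem:move}, a served point satisfies
\begin{equation}\label{eq:served}
  M_{\Phi_t}(x,h)\approx_{3C_0}Q.
\end{equation}
A \emph{covering process} opens cells one after another in an adapted manner, possibly several at the same time. It never opens a cell at a point that is currently served.

\begin{lemma}\label{lem:cover}
A covering process opens finitely many cells, and
\[
  \E\sum_{(p,Q)}\frac{h^d}{|Q|}\lesssim\ln^2(1/h)\,\bigl(1+\Sigma_d(h/2)\bigr).
\]
\end{lemma}

\begin{proof}
Write $M_t(x):=M_{\Phi_t}(x,h)$ and $C_0=9C_1$. The \emph{core} of a cell is $p+\theta'Q\subseteq2B$, where $\theta':=\theta/(1+C_0)$. Suppose $x$ lies in the cores of $(p,Q)$ and of a later cell $(p',Q')$, opened at times $s\le t$. Then
\begin{equation}\label{eq:change}
  M_s(x)\not\approx_{C_1}M_t(x).
\end{equation}
Indeed, Lemma~\ref{lem:move} gives $M_s(x)\approx_3Q$ and $M_t(x)\approx_3Q'$. If \eqref{eq:change} failed, we would have $Q'\subseteq C_0Q$ and so $p'\in p+\theta Q$. We would also have $p-x\in\frac16M_t(x)$ and so $M_t(p)\approx_{C_0}Q$. Thus $p'$ would have been served. In particular, cells opened at the same time have disjoint cores, and by \eqref{eq:inner} there are finitely many.

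Fix $x\in2B$, and let $\nu(x)$ be the number of cores containing it. Let $\mu_t$ be the probability measure on $\R^d$ with density $\exp(-\Delta_{\Phi_t}(x,v)/h)/Z_t$. The ratio $\Delta_{\Phi_t}(x,v)/h$ is at most $1$ on $M_t(x)$, and outside $M_t(x)$ it is at least the gauge of that body. Hence $Z_t\asymp|M_t(x)|$, and $\mu_t(C_2M_t(x))\ge7/8$ for a constant $C_2$.

If $M_t(x)\not\subseteq C_1M_s(x)$, take $u\in M_t(x)\setminus C_1M_s(x)$. All chords of $M_s(x)$ parallel to $u$ have length at most $2|u|/C_1$. So \eqref{eq:fibre} gives $|M_s(x)\cap M_t(x)|\le2^d|M_t(x)|/C_1$. For a large constant $C_1$ it follows that $\mu_t(C_2M_s(x))\le1/4$. The same argument applies with $s$ and $t$ exchanged. Thus \eqref{eq:change} implies that the total variation distance between $\mu_s$ and $\mu_t$ is at least $1/2$. By Pinsker's inequality, so is the divergence
\[
  \mathrm{KL}(\mu_s\|\mu_t)=\ln Z_t-\ln Z_s+\frac1h\int\bigl(\Delta_{\Phi_t}(x,v)-\Delta_{\Phi_s}(x,v)\bigr)\,\mu_s(dv).
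\]
For stopping times $s\le t$, the last term has conditional mean zero given $\FF_s$.

Let $\sigma_j$ be the time at which the $j$th core containing $x$ appears, or $n$ if there is none. All values of $\ln Z_t$ lie in an interval of length $O(\ln(1/h))$. Summing over consecutive times $\sigma_i$, $i\ge j$, we get
\[
  \E(\nu(x)-j\mid\FF_{\sigma_j})\lesssim\ln(1/h)\quad\text{on }\{\nu(x)\ge j\}.
\]
By Markov's inequality, $\Pr(\nu(x)\ge j)$ halves whenever $j$ grows by $C\ln(1/h)$. So the values of $\nu(x)$ above $C'\ln^2(1/h)$ contribute at most $h^d$ to its mean.

On the core of a cell opened at time $s$ we have $h^d/|Q|^2\lesssim m_{\Phi_s}(x,h)$. Also, $m_{\Phi_t}(x,h)\lesssim h^{-d}$ on $2B$ for all $t$. Therefore
\begin{align*}
  \E\sum_{(p,Q)}\frac{h^d}{|Q|}
  &\lesssim\E\int_{2B}\nu(x)\max_tm_{\Phi_t}(x,h)\,dx\\
  &\lesssim1+\ln^2(1/h)\,\E\int_{2B}\max_tm_{\Phi_t}(x,h)\,dx.
\end{align*}
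Finally, cover $2B$ by $O(1)$ balls $z+\frac12B$ with $z\in2B$. The functions $x\mapsto\frac12\Phi_t(z+x/2)$ are normalized, so the last expectation is $O(\Sigma_d(h/2))$.
\end{proof}

We can now show that Lemma~\ref{lem:static} almost survives taking a maximum over time. We compare each region of $\Phi_t$ with a region of the terminal function $\Phi_n$. If the two are roughly comparable, Lemma~\ref{lem:static} applies to $\Phi_n$. If not, $\Phi_n$ is nearly affine along some subspace throughout a much larger cell, and the problem splits into two problems of lower dimension. The scheme resembles the broad--narrow induction of \cite{BG}.

\begin{theorem}\label{thm:max}
For every $d\ge1$, $\Sigma_d(h)\le h^{-o(1)}$ as $h\to0$.
\end{theorem}

\begin{proof}
Assume the claim in all smaller positive dimensions, and suppose that
\[
  \alpha:=\limsup_{h\to0}\frac{\ln(1+\Sigma_d(h))}{\ln(1/h)}
\]
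is positive. We know that $\alpha\le d$. For $r=1,\dots,d$ put $A_r:=h^{-a_r}$ and $L_r:=h^{-b_r}$, where
\[
  b_r:=4da_r/\alpha,\qquad a_{r+1}:=a_r+3b_r,
\]
and $a_1>0$ is so small that $b_d\le1/2$. Thus $A_{r+1}=L_r^3A_r\le1/h$ for $r<d$. Throughout, $h$ is sufficiently small.

It suffices to consider regular functions. Indeed, $\Phi_t':=\frac12\Phi_t+|x|^2/100$ is regular, and $m_{\Phi_t}(x,h)\le2^dm_{\Phi'_t}(x,h/2)$. For regular functions, $m_{\Phi_t}(x,h)$ lies between $ch^d$ and $Ch^{-d}$. Consider the first time at which it reaches each power of two. At the cost of a factor $O(\ln(1/h))$, it then suffices to bound
\begin{equation}\label{eq:target}
  \E\int_Bm(x)\,dx,\qquad m(x):=\frac{h^d}{|M|^2},\quad M=M(x):=M_{\Phi_\tau}(x,h),
\end{equation}
where $\tau=\tau(x)$ is a stopping time depending measurably on $x$.

\medskip\noindent\emph{Step 1: larger cells.}
For each $r<d$, run a covering process of height $L_rh$ that at every time opens cells until all of $B$ is served. Assign $x$ to the oldest cell of this process that serves it at time $\tau(x)$.

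Consider one such cell $(p,Q)$, opened at time $\sigma$, and write $L:=L_r$. Choose a linear map $H$ with $\theta Q\subseteq HB\subseteq\sqrt d\,\theta Q$. For $t\ge\sigma$ define
\[
  \Psi_t(x):=\frac{\Phi_t(p+Hx)}{Lh},\qquad
  \Lambda_t:=1+2\sum_{i=1}^d\Delta_{\Psi_t}(0,6\sqrt d\,e_i),\qquad
  f_t:=\frac{\Psi_t}{\Lambda_t},
\]
where $(e_i)$ is the standard basis. Both $\Psi_t$ and $\Lambda_t$ are martingales. Up to an affine function, $0\le f_t\le1/2$ on $6B$. Hence $f_t(z+\cdot)$ is normalized for every $z\in B$. Since $6d\theta\le1/C_0$, we have $\Lambda_t\le1+2d$ whenever the cell serves some point, and in particular at $t=\sigma$.

Let $\Lambda^{(r)}(x)$ be the terminal value $\Lambda_n$ for the cell to which $x$ is assigned, and put $\Lambda^{(d)}(x):=1$. Then $\E(\Lambda^{(r)}(x)\mid\FF_\tau)\le1+2d$ for all $r$.

\medskip\noindent\emph{Step 2: passing to the terminal function.}
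Let $\kappa:=\theta/(3C_0)$ and $M_1:=\kappa M_{\Phi_\tau}(x,L_1h)$. The points with $M_1\subseteq M$ contribute $O(\Sigma_d(L_1h))$ to \eqref{eq:target}. For the other points put
\[
  \lambda=\lambda(x):=\frac1h\max_{v\in M\cap M_1}\Delta_{\Phi_n}(x,v).
\]
The set $M\cap M_1$ contains a vector $v$ with $\Delta_{\Phi_\tau}(x,v)=h$, so $\E(\lambda\mid\FF_\tau)\ge1$. Call such a point $x$ \emph{good} if
\[
  \lambda\ge c_0\sum_{r=1}^d\Lambda^{(r)}(x),\qquad c_0:=\frac1{2d(1+2d)}.
\]
Then $\E(\lambda\mathbf 1_{\text{good}}\mid\FF_\tau)\ge1/2$. As $m(x)$ is $\FF_\tau$-measurable, it remains to bound $\E\int_{\text{good}}\lambda m\,dx$.

For good $x$ let $M'=M'(x):=M_{\Phi_n}(x,\lambda h)$. Choose a basis in which the John ellipsoid of $M$ is the unit ball and that of $M'$ has semi-axes $s_1\le\dots\le s_d$ along the basis vectors. The maximizer $v$ in the definition of $\lambda$ satisfies $2v\notin M'$, so $s_1\le2\sqrt d\le A_1$. The \emph{type} of $x$ is the largest $r$ with $s_r\le A_r$.

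If $x$ has type $d$, then $|M'|\lesssim A_d^d|M|$ and $c_0h\le\lambda h\le2$. Hence $\lambda m(x)\lesssim A_d^{2d}m_{\Phi_n}(x,\lambda h)$. By Lemma~\ref{lem:static}, these points contribute $O(A_d^{2d}\ln(1/h))$.

If $x$ has type $r<d$, let $V_0$ be the span of the last $d-r$ basis vectors, and let $J:\R^d\to\R^r$ give the first $r$ coordinates. With $B^r$ the unit ball of $\R^r$,
\begin{equation}\label{eq:axes}
  M'\supseteq cA_{r+1}(M\cap V_0),\qquad JM\supseteq B^r,\qquad JM'\subseteq\sqrt d\,A_rB^r.
\end{equation}

\medskip\noindent\emph{Step 3: splitting inside one cell.}
Fix $r<d$ and a cell of the $r$th process. We work in its coordinates from Step 1, keeping the names of points, bodies, and maps. Write $f:=f_n$ and $\Lambda:=\Lambda_n$. Let $X\subseteq B$ be the set of good points of type $r$ assigned to this cell. Their contribution to $\int\lambda m$ is at most a constant times
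\begin{equation}\label{eq:contribution}
  \frac{(Lh)^d}{|Q|}\,Y,\qquad Y:=\int_X\frac{\lambda L^{-d}}{|M|^2}\,dx.
\end{equation}
For $x\in X$ we have $M=M_{f_\tau}(x,1/(L\Lambda_\tau))$. By \eqref{eq:inner} and \eqref{eq:served},
\begin{equation}\label{eq:local}
  cL^{-1}B\subseteq M\subseteq CB,\qquad M_{f_\tau}(x,1/L)\subseteq CM,\qquad M_1\subseteq B.
\end{equation}
Also, $M'=M_f(x,h')$ with $h':=\lambda/(L\Lambda)$. Here $h'\ge c_0/L$ because $x$ is good, and $h'\le1$ because $M_1\subseteq B$.

Fix in advance a family $\mathcal V$ of $h^{-O(1)}$ subspaces of dimension $d-r$ with the following property. For every subspace $V_0$ of that dimension, some $V\in\mathcal V$ satisfies $B\cap V\subseteq(B\cap V_0)+hB$.

Suppose $X$ is non-empty. Pick $x_0\in X$ and take such a $V$ for its subspace $V_0$. The set $M_f(x_0,1)$ contains $B$. By \eqref{eq:axes} and \eqref{eq:local}, it also contains $cL^2A_r(B\cap V_0)$. So it contains $cL^2A_r(B\cap V)$, with a smaller $c$. By \eqref{eq:move}, so does $M_f(x,2)$ for every $x\in B$, after halving $c$. Therefore
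\begin{equation}\label{eq:long}
  M'(x)\supseteq cLA_r(B\cap V)\qquad\text{for all }x\in X.
\end{equation}
The point of \eqref{eq:long} is that one subspace $V$ works for the whole cell.

Let $\pi$ be the orthogonal projection onto $W:=V^\perp$, and let $x\in X$. By \eqref{eq:axes} and \eqref{eq:long}, $|Jv|\lesssim1/L$ for $v\in B\cap V$. As $M\subseteq CB$, this gives $|Jv-J\pi v|\le1/2$ for $v\in M$. Comparing support functions in $JM\supseteq B^r$, we get $J\pi M\supseteq\frac12B^r$. Thus $J$ is a bijection from $W$ to $\R^r$, and \eqref{eq:axes} yields
\[
  M'\cap W\subseteq2\sqrt d\,A_r\,\pi M.
\]
Moreover, $\pi x-x\in\frac16M'$ by \eqref{eq:long}, so $M_f(\pi x,h')\subseteq3M'$. Using $\lambda/\Lambda\ge c_0$, we obtain
\[
  \frac\lambda\Lambda\,\frac{L^{-r}}{|\pi M|^2}
  \lesssim\frac{A_r^{2d}\,(h')^r}{|M_f(\pi x,h')\cap W|^2}
  \le A_r^{2d}\,m^*(\pi x),
\]
where $m^*(z):=\sup_{c_0/L\le u\le1}m_{f|_W}(z,u)$ is computed in dimension $r$. For $z\in B$ define
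\[
  F(z,V):=\int_{B\cap V}\max_{t\ge\sigma}\frac{L^{-(d-r)}}{|M_{f_t}(z+v,1/L)\cap V|^2}\,dv,
\]
and let $F^*$ be the supremum of $F(z,V)$ over $z\in B$ and $V\in\mathcal V$. By \eqref{eq:fibre}, \eqref{eq:local}, Fubini's theorem, and Lemma~\ref{lem:static} for $f|_W$,
\begin{equation}\label{eq:Y}
  Y\lesssim A_r^{2d}\Lambda\int_{B\cap W}m^*(z)F(z,V)\,dz\lesssim A_r^{2d}\ln(1/h)\,\Lambda F^*.
\end{equation}

\medskip\noindent\emph{Step 4: the lower-dimensional problem.}
Condition on $\FF_\sigma$, and change the measure by the density $\Lambda_n/\Lambda_\sigma$. Under the new measure, $(f_t)$ is a martingale. Fix $z$ and $V$, and put $\Sigma:=\Sigma_{d-r}(1/L)$. The restriction of $f_t(z+\cdot)$ to $V$ is normalized. So, if the maximum in $F(z,V)$ is taken only from a stopping time on, the conditional mean of the integral at that time is at most $\Sigma$.

Apply this at the first time the running value of $F(z,V)$ exceeds $2(j-1)\Sigma$. Markov's inequality and induction give
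\[
  \Pr\bigl(F(z,V)>2j\Sigma\bigr)\le2^{-j},\qquad j=1,2,\dots.
\]
By \eqref{eq:inner} and Lemma~\ref{lem:move}, restricting $z$ to a $1/(12L)$-net of $B$ changes $F^*$ by at most a constant factor. A union bound over $h^{-O(1)}$ pairs $(z,V)$ shows that the mean of $F^*$ under the new measure is $O(\Sigma\ln(1/h))$. Under the original measure, therefore,
\[
  \E(\Lambda F^*\mid\FF_\sigma)\lesssim\Sigma_{d-r}(1/L)\ln(1/h).
\]

Combine this with \eqref{eq:contribution} and \eqref{eq:Y}, and sum over the cells by Lemma~\ref{lem:cover}. We find that $\E\int_B\max_tm_{\Phi_t}(x,h)\,dx$ is at most $C\ln^5(1/h)$ times
\[
  \Sigma_d(L_1h)+A_d^{2d}+\sum_{r<d}A_r^{2d}\,\Sigma_{d-r}(1/L_r)\bigl(1+\Sigma_d(L_rh/2)\bigr).
\]
As powers of $1/h$, these terms have exponents at most $\alpha(1-b_1)$, $\alpha b_d/2$, and $\alpha(1-b_r/2)$, up to $o(1)$. All are smaller than $\alpha$, which contradicts its definition.
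\end{proof}

\section{Rounding for all convex functions at once}\label{sec:round}

We return to $d=K-1$. Let $\mathcal C$ be the class of convex functions on $\R^d$ with Lipschitz constant at most $\sqrt K/2$. For $\phi\in\mathcal C$, the \emph{price} $k_\phi(p)$ of a forecast $p$ is the least $k\ge1$ such that
\begin{equation}\label{eq:price}
  \Delta_\phi(p,v)\le\epsilon+k|v|^2\qquad\text{for all }v.
\end{equation}
Its reciprocal will serve as a learning rate at $p$. Since $\Delta_\phi(p,v)\le\sqrt K|v|$, we always have $k_\phi(p)\le K/\epsilon$. Put $v_0:=\epsilon^{(d+1)/2}=\epsilon^{K/2}$. We first find a large fixed set of forecasts whose average price is small.

\begin{lemma}\label{lem:net}
There is a set $G_0\subseteq\PP$ that meets every convex subset of $\PP$ of volume at least $v_0$ and satisfies
\[
  \sum_{p\in G_0}k_\phi(p)\lesssim\epsilon^{-K/2}\ln^2(1/\epsilon)\qquad\text{for all }\phi\in\mathcal C.
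\]
\end{lemma}

\begin{proof}
Draw $n:=\lceil C\ln(1/\epsilon)/v_0\rceil$ independent uniform points from $\PP$. Ellipsoids have finite VC dimension. By the relative Vapnik--Chervonenkis inequalities \cite{Vap}, with positive probability every ellipsoid of probability $u$ contains between $nu/2-O(\ln n)$ and $2nu+O(\ln n)$ of the points. Let $G_0$ be such a sample. For large $C$, John's theorem gives the first property. It also shows that every convex body $D$ satisfies
\begin{equation}\label{eq:count}
  \#(G_0\cap D)\lesssim\ln(1/\epsilon)\,(1+|D|/v_0).
\end{equation}

Fix $\phi$, and let $M(x):=M_f(x,\epsilon)\subseteq\sqrt\epsilon B$ for $f:=\phi+|x|^2$. Suppose $x\in p+\frac16M(p)$. Then $M(x)\approx_3M(p)$ and $p\in x+\frac12M(x)$. We bound $k_\phi(p)$ in two ways.

First, $\Delta_\phi(p,v)\le\epsilon+\frac12\Delta_\phi(x,2v)$ by \eqref{eq:move}. For $|v|\le\epsilon/\sqrt K$ and for $|v|\ge1$, the Lipschitz bound already gives \eqref{eq:price} with $k=\sqrt K$. Hence
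\[
  k_\phi(p)\lesssim u(x):=1+\sum_\rho\sum_{i=1}^d\rho^{-2}\Delta_\phi(x,\rho e_i),
\]
where $\rho$ ranges over the powers of two in $[c\epsilon,C]$. The integral of $\Delta_\phi(\cdot,\rho e_i)$ along a line parallel to $e_i$ is $\rho^2$ times the total change of slope of $\phi$ on that line. So $\int_{2B}u\lesssim\ln(1/\epsilon)$.

Second, let $\rho_0$ be the inradius of $M(p)$. The Lipschitz bound gives $k_\phi(p)\lesssim1/\rho_0$. Since $|M(p)|\lesssim\rho_0\epsilon^{(d-1)/2}$, we get $k_\phi(p)\lesssim\epsilon^{(d-1)/2}/|M(x)|$.

Average the smaller of the two bounds over $x\in p+\frac16M(p)$, sum over $p\in G_0$, and apply \eqref{eq:count} to $x+M(x)$. This gives
\[
  \sum_{p\in G_0}k_\phi(p)\lesssim\ln(1/\epsilon)\int_{2B}\Bigl(\frac{u(x)}{v_0}+\frac{\epsilon^{(d-1)/2}}{|M(x)|^2}\Bigr)dx.
\]
Lemma~\ref{lem:static}, applied to $f(2\,\cdot)/C$, gives $\int_{2B}|M(x)|^{-2}dx\lesssim\epsilon^{-d}$, and the claim follows.
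\end{proof}

The set $G_0$ is enough for regions of volume at least $Cv_0$. Theorem~\ref{thm:max} shows that the smaller regions need so few further points that we can pay the maximal price for each.

\begin{lemma}\label{lem:round}
There is a rounding rule such that, for all $q_1,\dots,q_T\in G$ and all $\phi\in\mathcal C$,
\[
  \sum_{t=1}^T\Delta_\phi\bigl(q_t,4(p_t-q_t)\bigr)\lesssim\epsilon T,\qquad
  \sum_{p\in\{p_1,\dots,p_T\}}k_\phi(p)\le T^{o(1)}\epsilon^{-K/2}.
\]
\end{lemma}

\begin{proof}
All rules in this proof take values in $G\cup G_0$.

\medskip\noindent\emph{Step 1: a known prior.}
Suppose the pair $((q_t),\phi)$ is drawn from a known distribution with finite support. Let $x^{(1)},\dots,x^{(K)}$ be the barycentric coordinates of $x$. For a small constant $c_1$, the functions
\[
  \Phi_t(x):=c_1\E(\phi(x)\mid q_1,\dots,q_t)+c_1\sum_{i=1}^K|x^{(i)}|+\frac{|x|^2}{100}
\]
form a martingale of regular functions. Put $M_t:=M_{\Phi_t}(q_t,\epsilon)$.

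If $q_t+M_t/(8d^2)$ meets $G_0$, let $p_t$ be a common point. Otherwise let $p_t$ be the centre of a cell of height $\epsilon$ serving $q_t$, opening one at $q_t$ if necessary. By \eqref{eq:served}, $8d^2(p_t-q_t)\in M_t$ in both cases. Hence
\[
  \E\,\Delta_\phi\bigl(q_t,8d^2(p_t-q_t)\bigr)\le\epsilon/c_1.
\]

Because of the middle term of $\Phi_t$, a vector in $M_t$ changes the $i$th barycentric coordinate by at most $q_t^{(i)}+\epsilon/(2c_1)\lesssim q_t^{(i)}$. So $q_t+cM_t\subseteq\PP$ for a constant $c\le1/(8d^2)$. When a cell is opened, this set misses $G_0$, and so $|M_t|\lesssim v_0$. Each opened cell thus contributes at least $c\epsilon^{(d-1)/2}$ to the sum in Lemma~\ref{lem:cover}. By that lemma and Theorem~\ref{thm:max}, the expected number of cells is at most some
\[
  S\le T^{o(1)}\epsilon^{-(d-1)/2}
\]
that does not depend on the prior.

\medskip\noindent\emph{Step 2: a randomized rule.}
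Consider the game in which one player chooses a rule, the other chooses $((q_t),\phi)$, and the first pays
\[
  \frac1{\epsilon T}\sum_t\Delta_\phi\bigl(q_t,8d^2(p_t-q_t)\bigr)+\frac1S\,\#\bigl(\{p_1,\dots,p_T\}\setminus G_0\bigr).
\]
There are finitely many rules, and the payments are bounded. By Step 1 and the minimax theorem, some random rule has expected payment $O(1)$ for every fixed $((q_t),\phi)$. Denote its outputs by $\tilde p_t$.

\medskip\noindent\emph{Step 3: removing the randomness.}
The law of $v_t:=\tilde p_t-q_t$ is determined by $q_1,\dots,q_t$. Let $\EE_t$ be the John ellipsoid, within its linear span, of the symmetric convex set
\[
  D_t:=\{\E(\xi v_t):\xi\text{ a random variable with }|\xi|\le1\}.
\]
In coordinates in which $\EE_t$ is the unit ball, each coordinate of $v_t$ has mean absolute value at most $\sqrt d$. Hence $\tilde p_t$ lies in $H_t:=q_t+2d^2\EE_t$ with probability at least $1/2$. By Jensen's inequality, every $p\in H_t$ satisfies
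\[
  \Delta_\phi\bigl(q_t,4(p-q_t)\bigr)\le\E\,\Delta_\phi(q_t,8d^2v_t)\qquad\text{for all }\phi\in\mathcal C.
\]
So any choice of $p_t\in H_t$ gives the first bound of the lemma.

If $H_t$ meets $G_0$, choose $p_t$ there. The remaining sets $H_t$ can be pierced in hindsight by $O(S\ln T)$ points of $G$. Indeed, take the outputs outside $G_0$ of $\lceil\log_2(4T)\rceil$ independent runs of the random rule. They miss one of these sets with probability at most $1/4$, and their number exceeds $CS\ln T$ with probability at most $1/2$.

To pierce these sets on-line we use the following theorem of Alon et al.\ \cite{AAABN}. Suppose members of a known family of $n_1$ non-empty subsets of an $n_2$-point set arrive one at a time. Then a deterministic algorithm can maintain a growing piercing set that is within a factor $O(\ln n_1\ln n_2)$ of the smallest one. Ellipsoids, including degenerate ones, cut out only $T^{O(1)}$ subsets of $G$. Thus we use $O(S\ln^3T)$ points outside $G_0$. Each has price at most $K/\epsilon$, and Lemma~\ref{lem:net} completes the proof.
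\end{proof}

\section{Strategy with small regret for all agents}\label{sec:main}

Fix an agent and put $\phi:=\sup_g\hat g$, the supremum being over all actions. Then $\phi\in\mathcal C$. For $p\in\PP$ we have $a_p=\hat a_p\le\phi$ on $\R^d$, with equality at $p$. The next lemma bounds the regret in one round by the quantities controlled in Lemmas~\ref{lem:df} and~\ref{lem:round}.

\begin{lemma}\label{lem:one}
Let $p,q,y\in\PP$, let $g$ be an action, and put $w:=\nabla g-\nabla a_p$. If $0<\eta\le1/(4k_\phi(p))$, then
\[
  \hat g(y)-a_p(y)\le\ip w{y-q}-\frac\eta2|w|^2+\frac12\Delta_\phi\bigl(q,4(p-q)\bigr)+\frac\epsilon2.
\]
\end{lemma}

\begin{proof}
Put $\gamma:=a_p(p)-\hat g(p)$. Since $\phi-a_p$ is non-negative and vanishes at $p$, for every $v$
\[
  \ip wv-\gamma=(\hat g-a_p)(p+v)\le(\phi-a_p)(p+v)\le\Delta_\phi(p,v).
\]
For $v=2\eta w$, \eqref{eq:price} gives $\eta|w|^2-\gamma\le\epsilon$. For $v=2(q-p)$, \eqref{eq:move} gives $2\ip w{q-p}-\gamma\le\Delta_\phi(q,4(p-q))$. Average these two inequalities and substitute in
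\[
  \hat g(y)-a_p(y)=\ip w{y-q}+\ip w{q-p}-\gamma.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $K\ge2$. For all $N\ge0$, $T\ge3$, and $\delta\in(0,1)$, Forecaster has a strategy under which, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  R_T\le T^{\frac K{K+2}+o(1)}\Bigl(\ln\frac{(N+1)T}\delta\Bigr)^{\frac2{K+2}}.
\end{equation}
The $o(1)$ term depends only on $K$ and $T$.
\end{theorem}

\begin{proof}
Take $\epsilon:=(\ell/T)^{2/(K+2)}$. If $\epsilon>\epsilon_0$, the bound follows from $R_T\le T$. Otherwise use the strategy of Lemma~\ref{lem:df} with the rule of Lemma~\ref{lem:round}, and suppose that all the inequalities \eqref{eq:df} hold.

Consider any agent. For each forecast $p$, choose a power of two $\eta$ with $1/(8k_\phi(p))<\eta\le1/(4k_\phi(p))$. Sum Lemma~\ref{lem:one} over the rounds with $p_t=p$. For expert $j$, apply \eqref{eq:df} with $b=\nabla a_p$. For a constant action $g$, apply it with $j=0$ and $b=\nabla a_p-\nabla g$. Summing over $p$, we find that the agent's regret is at most
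\[
  C\epsilon T+\frac12\sum_t\Delta_\phi\bigl(q_t,4(p_t-q_t)\bigr)+C\ell\sum_{p\in\{p_1,\dots,p_T\}}k_\phi(p).
\]
By Lemma~\ref{lem:round} this is $O(\epsilon T)+T^{o(1)}\ell\epsilon^{-K/2}$. Since $\ell\epsilon^{-K/2}=\epsilon T$, we obtain \eqref{eq:main}.
\end{proof}

Taking $\delta=1/T$ gives the same exponent for $\E R_T$. For $K=2$ the exponent is that of \cite{HW}. In general, for fixed $N$, average regret $\gamma$ is reached after $\gamma^{-(K+2)/2-o(1)}$ rounds. Calibration and the method of \cite{HTY} take about $\gamma^{-(K+1)}$ rounds, and the single-agent method of \cite{FKOLST} takes about $\gamma^{-(K+3)/2}$.

\appendix
\section*{Appendix: Optimality of the exponent}

The lower bound uses one agent, known to Forecaster, and one expert, who recommends only that agent's own actions. Forecaster must either forgo a small sure gain or expose many different actions to noise.

\begin{theorem}\label{thm:lower}
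Let $K\ge2$ and $N\ge1$. For all sufficiently large $T$, there are fixed sequences of advice and a sequence of independent random outcomes against which every strategy for Forecaster has
\[
  \E R_T\ge c\,T^{K/(K+2)}.
\]
\end{theorem}

\begin{proof}
Let $\rho$ be half the inradius of $\PP$. Let $\epsilon:=c_2T^{-2/(d+3)}$, where the small constant $c_2$ is chosen below. Take $m\asymp\epsilon^{-(d-1)/2}$ unit vectors $u_1,\dots,u_m$ with $\rho\ip{u_i}{u_j}\le\rho-\epsilon$ for $i\ne j$. A maximal $\sqrt{2\epsilon/\rho}$-separated subset of the sphere will do. The agent's actions are
\[
  a^0:=\tfrac12,\qquad a^j:=\tfrac12+\tfrac14X_j,\quad\text{where }X_j(x):=\ip{u_j}x-\rho+\epsilon,
\]
and ties are broken in any fixed way.

Split the rounds into $m$ consecutive blocks of lengths $T_j\asymp T/m$. In block $j$ the outcomes have mean $\rho u_j$, and every expert recommends $a^j$. In that block, the mean of $X_i(y_t)$ is $\epsilon$ for $i=j$ and at most $0$ otherwise. Let $U_j$ be the expected number of rounds of block $j$ in which the agent does not play $a^j$, and put $U:=\sum_jU_j$. Comparison with always following the expert gives
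\begin{equation}\label{eq:lower1}
  4\,\E R_T\ge\epsilon U.
\end{equation}

Let $Y_j$ be the sum of $X_j(y_t)$ over all rounds in which the agent plays $a^j$. Replacing $a^j$ by $a^0$ whenever $Y_j<0$ shows that $4R_T\ge\sum_j\max(-Y_j,0)$. Let $W_j$ be the sum of $\ip{u_j}{y_t-\E y_t}$ over the same rounds. It is the terminal value of a martingale starting at $0$, and $Y_j\le W_j+\epsilon T_j$. Hence
\[
  \E\max(-Y_j,0)\ge\tfrac12\E|W_j|-\epsilon T_j\ge\tfrac14\E|W_j'|-\epsilon T_j,
\]
where $W_j'$ is the increment of this martingale over block $j$.

Every outcome has probability at least $1/(2K)$. So the terms $\ip{u_j}{y_t-\E y_t}$ in block $j$ have variance bounded below by a constant, and they are at most $2$ in absolute value. By comparing second and fourth moments, their sum over the whole block has mean absolute value at least $c\sqrt{T_j}$. The sum of the terms omitted from $W_j'$ has second moment at most $4U_j$. Thus $\E|W_j'|\ge c\sqrt{T_j}-2\sqrt{U_j}$. Summing over $j$, we get
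\begin{equation}\label{eq:lower2}
  4\,\E R_T\ge c_3\sqrt{mT}-\tfrac12\sqrt{mU}-\epsilon T
\end{equation}
for a constant $c_3>0$ that does not depend on $c_2$.

Since $\sqrt{mT}/(\epsilon T)\asymp c_2^{-(d+3)/4}$, we can choose $c_2$ so that $c_3\sqrt{mT}\ge4\epsilon T$. If $U\ge c_3^2T$, then \eqref{eq:lower1} gives $\E R_T\gtrsim\epsilon T$. Otherwise \eqref{eq:lower2} gives $4\,\E R_T\ge\epsilon T$. Finally, $\epsilon T=c_2T^{K/(K+2)}$.
\end{proof}

\end{document}
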